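# Three Labels Make Persistency All-or-Nothing on Weakly Noisy Potts Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Persistency methods simplify Markov Random Field (MRF) inference by proving that some labels can be discarded. Wang and Zabih [21] gave a hierarchy of such tests extending Dead End Elimination (DEE). We show how far this approach can be taken for the Potts model on a large square grid with weak, independent, centered Gaussian unary costs. With two labels, blocks of bounded size certify nearly every variable. With any fixed number of labels from three on, we prove that every node-wise improving mapping, and hence every autarky, either leaves almost all variables untouched or fixes almost all of them. At noise level ε, exact tests on up to half of the grid, repeated without limit, remove labels from at most an $e^{-c/\varepsilon^2}$ fraction of the variables. The same bound holds for all mappings verified by the standard linear programming (LP) relaxation, or by any tightening with clusters of bounded diameter. DEE attains this bound up to the constant $c$.

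## 1. Introduction

We study how much of an optimal labeling can be certified before the inference problem is solved. The variables are indexed by the 4-connected grid $V=[-N,N]^2\cap\mathbb Z^2$ and take values in $\mathcal L=\{1,\dots,q\}$. The energy is

$$E(x)=\sum_{i\in V}\theta_i(x_i)+\sum_{i\sim j}[x_i\ne x_j],\tag{1}$$

where the unary costs $\theta_i(\alpha)$, for $i\in\mathbb Z^2$ and $\alpha\in\mathcal L$, are independent $\mathcal N(0,\varepsilon^2)$ variables. We fix $q$ and a small ε, and let $N$ grow.

| Certificates allowed | $q=2$ | $q\ge3$ |
|---|---|---|
| Conditions of [21] on blocks of size at most $k$ | tends to 1 with $k$ | $\le e^{-c/\varepsilon^2}$ |
| Repeated exact tests on up to half the grid | $1-o(1)$ | $\le e^{-c/\varepsilon^2}$ |
| LP with clusters of any fixed diameter | 1 | $\le e^{-c/\varepsilon^2}$ |

Table 1. Largest fraction of the variables of (1) that can lose a label, for small ε and $N\to\infty$. The last column is proved here, and the middle column follows from known results. DEE reaches at least $e^{-9/\varepsilon^2}$.

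### 1.1. Autarkies and improving mappings

An *autarky* in the sense of [21] is a labeling of a set $S$ that is the unique best choice on $S$ whatever the labels outside. The hierarchy of [21] consists of tractable sufficient conditions for this property. An *improving mapping* [16] is more general. It substitutes labels variable by variable, and never increases the energy.

One can try to improve on [21] by using larger blocks, running more rounds, testing exactly, allowing general substitutions, or verifying them with a stronger relaxation. In the experiments of [21], preprocessing the binary subproblems of expansion moves generally worked better than preprocessing the multi-label energy. We show that on (1) the gap between two labels and three is inherent to this kind of certificate.

### 1.2. Contributions and outline

Fix $q\ge3$ and a sufficiently small ε. Almost surely, the following hold for all large $N$.

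- Every improving mapping either touches at most $e^{-c/\varepsilon^2}|V|$ variables or fixes almost all of them (Theorem 12). No limit is placed on computation.
- Steps that each modify at most half of the variables never leave the first case (Corollary 13).
- Every mapping verified by a relaxation of fixed range is in the first case (Theorem 14). Neither $c$ nor the threshold on ε depends on the range.

The reason lies at the boundary of a region fixed to a label α. This boundary must resist the advance of every other label, and it resists a label β only if it bends to exploit the noise $\theta(\beta)-\theta(\alpha)$ nearly optimally. With two competitors, essentially one curve has to serve for both. It then sees the average of two noise fields, whose variance is $\frac32\varepsilon^2$ instead of $2\varepsilon^2$. Over many scales this loss exceeds the cost of moving the boundary.

Section 2 discusses earlier work and Section 3 contains the proofs. Section 4 applies the results to existing methods and states their limits.

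## 2. Related Work

DEE [6] tests one variable at a time. QPBO [3] uses max-flow and solves binary submodular problems completely. Multi-label criteria were given by Kovtun [10], Kohli et al. [9] and Swoboda et al. [18]. Shekhovtsov [16] showed that simple DEE and all of these criteria produce improving mappings verified by the standard LP. The algorithms of [16, 17] find the largest such mapping in the subset-to-one class.

To our knowledge, the published hardness results for improving mappings concern worst-case complexity: verifying one is NP-hard, and so is finding the largest LP-verified one [16]. The decline of Kovtun's method under weak unary costs is reported empirically in [17]. Positive guarantees are known under stability assumptions [11]. Our result concerns the existence of certificates on typical instances.

For $q=2$, (1) is the random field Ising model. Aizenman and Wehr [1] proved that the influence of a distant boundary vanishes in the plane. Ding and Wirth [7] located the relevant scale at $\exp(\Theta(\varepsilon^{-4/3}))$, using estimates that go back to Leighton and Shor [12] and Talagrand [19]. Minimizing curves in white noise are studied in [13, 15].

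We quote one estimate from [7]. The multiscale construction in Lemma 5 adapts those of [7, 12], with an induction in the style of [19]. Lemma 9 is a discrete form of the usual density estimate for minimal surfaces. Theorem 14 uses a thickened version of the familiar fractional triangle of the Potts LP [8]. The comparison of two competing labels along a shared boundary is the new step.

## 3. Limits of Improving Mappings

**Notation and preliminaries.** For finite $A\subset\mathbb Z^2$, let $\partial A$ be the set of edges with exactly one end in $A$. Let $e(A,A')$ count the edges between disjoint sets $A$ and $A'$. For a field $h$ put $h(A)=\sum_{i\in A}h_i$, and write $\theta^\alpha$ for the field $i\mapsto\theta_i(\alpha)$. Distances and balls use the maximum norm.

**Definition 1** ([16]). *An improving mapping is a family $p$ of idempotent maps $p_i:\mathcal L\to\mathcal L$ such that $E(p(x))\le E(x)$ for all $x$, where $p(x)_i=p_i(x_i)$.*

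The surviving labels at $i$ are $R_i=p_i(\mathcal L)$, and we put $K_\beta=\{i:\beta\in R_i\}$. A variable is *untouched* if $R_i=\mathcal L$, *fixed* if $|R_i|=1$, and *mixed* otherwise. An autarky on $S$ gives an improving mapping that fixes $S$ and leaves the rest untouched.

**Definition 2.** *A relaxation of range $k$ is given by clusters $C\subseteq V$, each contained in a $k\times k$ square, such that every edge lies in a cluster. A feasible point μ assigns to each cluster a distribution on its labelings, and these distributions agree on intersections. The relaxed energy is the sum of the expected terms of (1). The relaxation verifies $p$ if applying $p$ to a feasible point never increases its relaxed energy.*

The standard LP has the edges as clusters. Every verified mapping is improving.

**Lemma 3** ([7, Proposition 2.2 and (11)]). *There is a constant $C_1$ such that, for a field ξ of independent standard Gaussians, a square $Q$ of side $t\ge2$, and $u>0$,*

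$$\Pr\Big[\exists A\subseteq Q:\ |\xi(A)|>\big(C_1(\log t)^{3/4}+u\big)|\partial A|\Big]\le2e^{-u^2/2}.$$

The cited statements treat connected sets, and the general case follows by summing over components. We also use the Gaussian Poincaré and concentration inequalities [4].

**Parameters.** Fix $q\ge3$ and $0<\delta\le1/100$. Let $b=10^4$, and choose $c_0\in(0,1]$ with $C_1(4c_0\log b)^{3/4}\le1/32$. Put

$$\rho=\frac{c_0^{3/2}}{160000},\qquad \eta=\frac{\rho}{2000},\qquad n=\lfloor c_0\varepsilon^{-4/3}\rfloor,\qquad \ell=b^{4n},\qquad w=\lceil\varepsilon^{-2}\rceil .$$

Throughout, ε is sufficiently small in terms of $q$ and δ. The positive constants $c,C$ depend only on $q$ and δ and may change between occurrences.

### 3.1. The cost of a shared boundary

We first reduce all possible boundaries to finitely many nearly straight ones. Let $u$ be a measurable map from $(0,1)^2$ to the nonempty subsets of $\mathcal L$. Its *interface length* is half the sum of the relative perimeters of its level sets.

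A *window* is a closed axis-parallel square in $(0,1)^2$, of half-side $r$, together with an oriented line through its center. For a label α, consider the step function equal to $\mathcal L$ on the negative side of the line and $\{\alpha\}$ on the positive side. We say $u$ *fits* the window if, for some α, it differs from this step function on a part of the window of area less than $\rho^2r^2/500$.

**Lemma 4.** *There are $\kappa>0$ and a finite set $\mathcal W$ of windows, depending only on $q$ and δ, with the following property. If $u$ has interface length at most $8q$, the area of $\{u=\mathcal L\}$ lies in $[\delta,1-\delta]$, and the area of $\{1<|u|<q\}$ is at most κ, then $u$ fits a window in $\mathcal W$.*

*Proof.* Let $\mathcal U_\kappa$ be the set of maps satisfying these hypotheses. These sets are compact in $L^1$ [2, Theorem 3.39] and decrease to $\mathcal U_0$ as $\kappa\downarrow0$.

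For $u\in\mathcal U_0$, the set $\{u=\mathcal L\}$ has positive perimeter. Almost every point of its reduced boundary lies on the reduced boundary of another level set [2, Theorem 4.17], which must be some $\{u=\{\alpha\}\}$. At such a point the two sets blow up to complementary half-planes [2, Theorem 3.59]. So $u$ fits a small window centered there.

Fitting a given window is an open condition. Finitely many of these open sets cover $\mathcal U_0$, and by compactness they cover some $\mathcal U_\kappa$. □

Identify an $\ell\times\ell$ box of pixels with the unit square, and take a window in $\mathcal W$. In pixel coordinates it has half-side $r\ell$. After a symmetry of the lattice, its line is the graph of an affine function $f_0$ with $|f_0'|\le1$, and the negative side is below.

Let $s=\lfloor r\ell/2\rfloor$ and $a=\lfloor\rho s\rfloor$. Let $I=\{x_0,\dots,x_0+s-1\}$ be the $s$ columns nearest the center of the window. Define

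$$\operatorname{ht}(i)=i_2-\lfloor f_0(i_1)\rfloor,\qquad D_t=\{i:\ i_1\in I,\ -2a\le\operatorname{ht}(i)\le t\}.$$

Neighbors differ in height by at most one. The window contains every pixel within distance $a$ of $D_{3a}$. For a field $h$, put $\Psi_h(X)=|\partial X|+h(X)$ and

$$M^-(h)=\min_{D_{-a}\subseteq X\subseteq D_a}\Psi_h(X),\qquad M^+(h)=\min_{D_a\subseteq X\subseteq D_{3a}}\Psi_h(X).$$

Let $m(\sigma)=\mathbb E\,M^-(\sigma\xi)$, with ξ as in Lemma 3. Moving a set up by $2a$ and adding $D_{-1}$ is a bijection between the two feasible families. It adds $4a$ to the perimeter, and $\mathbb E\,\xi(D_{-1})=0$. Hence

$$\mathbb E\,M^+(\sigma\xi)=m(\sigma)+4a.\tag{2}$$

**Lemma 5.** *For every window in $\mathcal W$, we have $m(\sqrt{3/2}\,\varepsilon)-m(\sqrt2\,\varepsilon)\ge12a$.*

*Proof.* Let $\sigma=\sqrt2\,\varepsilon$. The function $m$ is concave, so the difference is at least $(1-\sqrt3/2)(m(0)-m(\sigma))$. It suffices to show that $m(0)-m(\sigma)\ge93a$.

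*A family of curves.* Put $d=\sigma^2n/1600$. For $n\le j<2n$, divide $[x_0,x_0+s)$ into $b^j$ equal intervals, said to have level $j$. The tent on an interval $J$ vanishes outside $J$ and has slopes $d$ and $-d$ on its two halves. Let $f$ be $f_0$ plus the sum of all these tents, each with an arbitrary sign.

Then $|f-f_0|\le dsb^{-n}\le a$. So the set

$$X_f=\{i:\ i_1\in I,\ \operatorname{ht}(i)\ge-2a,\ i_2\le f(i_1)\}$$

is feasible for $M^-$.

*Perimeter.* Let $v$ be the total variation of $\lfloor f_0\rfloor$ over $I$. Every feasible set meets $s$ columns and at least $v$ rows, so $m(0)\ge2s+2v$.

The derivatives of the tents are orthogonal, so $\int|f'-f_0'|\le sd\sqrt n$. Also $f$ has at most $\sqrt\ell$ affine pieces. The variation of $\lfloor f\rfloor$ is therefore at most $v+2+sd\sqrt n+\sqrt\ell$. The two ends of $X_f$ contribute at most $6a+2$ boundary edges. Thus, for all choices of signs,

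$$|\partial X_f|\le m(0)+sd\sqrt n+7a.\tag{3}$$

*Noise.* For functions $g,\varphi$ on an interval $J$, let

$$Z_J(g,\varphi)=\sum_{i:\,i_1\in J}\xi_i\big([i_2\le g(i_1)]-[i_2\le\varphi(i_1)]\big).$$

Suppose $J$ has level $j$ and φ is affine. Let $g$ range over φ plus signed tents on $J$ and on all its subintervals of later levels. We claim that

$$\mathbb E\max_g Z_J(g,\varphi)\ge(2n-j)\sqrt d\,|J|/20.\tag{4}$$

We use downward induction from $j=2n$, where there are no tents. For $j<2n$ we have $|J|\ge d|J|\ge b$, since ℓ grows faster than any power of $1/\varepsilon$.

Let $\varphi_\pm$ be φ plus or minus the tent on $J$, and let $G_\pm=Z_J(\varphi_\pm,\varphi)$. Let $Y_\pm$ be the maximum of $Z_J(g,\varphi_\pm)$ over the later signs. Both $\varphi_\pm$ are affine on each interval of level $j+1$, so induction gives $\mathbb EY_\pm\ge(2n-j-1)\sqrt d\,|J|/20$.

The later tents have total height at most $d|J|/b$. Each variable in the maximum defining $Y_\pm$ thus has variance at most $4d|J|^2/b$. By the Poincaré inequality,

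$$\mathbb E|Y_\pm-\mathbb EY_\pm|\le0.02\sqrt d\,|J|.$$

Over the middle half of $J$, at least $d|J|^2/16$ pixels lie between $\varphi_-$ and $\varphi_+$. Hence

$$\mathbb E\max(G_+,G_-)\ge\frac{\sqrt d\,|J|}{4\sqrt{2\pi}}\ge0.09\sqrt d\,|J|.$$

Now (4) follows by taking expectations in

$$\max_\pm(G_\pm+Y_\pm)\ge\max_\pm G_\pm+\min_\pm\mathbb EY_\pm-\sum_\pm|Y_\pm-\mathbb EY_\pm|.$$

Finally, sum (4) over the intervals of level $n$, and use (3) and the symmetry of ξ. This gives

$$m(0)-m(\sigma)\ge\frac{\sigma n\sqrt d\,s}{20}-sd\sqrt n-7a=\frac{\sigma^2n^{3/2}s}{1600}-7a\ge93a,$$

because $\sigma^2n^{3/2}\ge c_0^{3/2}$. □

### 3.2. Persistency inside one box

**Definition 6** (Good box). *An $\ell\times\ell$ box $B$ is good if the following hold.*

- (G1) *$|\theta^\alpha(A)|\le|\partial A|/16$ for every label α and every $A\subseteq B$.*
- (G2) *$|\theta^\alpha(A)|\le\eta|\partial A|$ for every α and every $A$ inside a $w\times w$ square of $B$.*
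- (G3) *In every horizontal or vertical run of $w-2$ pixels of $B$, each label has strictly the lowest unary cost at some pixel.*
- (G4) *For every window in $\mathcal W$ and all distinct labels $\alpha,\beta,\gamma$,*

$$2M^-\Big(\frac{\theta^\beta+\theta^\gamma}2-\theta^\alpha\Big)>M^+(\theta^\beta-\theta^\alpha)+M^+(\theta^\gamma-\theta^\alpha)+3a.$$

**Lemma 7.** *A box is bad with probability $\pi_0\le e^{-c/\varepsilon^2}$.*

*Proof.* For (G1), use Lemma 3 with $u=1/(32\varepsilon)$ and the choice of $c_0$. For (G2), use it with $u=\eta/(2\varepsilon)$. A given run and label violate (G3) with probability $(1-1/q)^{w-2}$. Union bounds cost a factor $O(q\ell^2)=e^{O(\varepsilon^{-4/3})}$.

The fields in (G4) have variances $\frac32\varepsilon^2$, $2\varepsilon^2$ and $2\varepsilon^2$. By (2) and Lemma 5, the mean of $2M^-$ exceeds the sum of the means of the two $M^+$ terms by at least $16a$. Each of the three minima is a $\sqrt2\,\varepsilon s$-Lipschitz function of standard Gaussians. So each is within $a$ of its mean, except with probability at most $2e^{-\rho^2/(16\varepsilon^2)}$. □

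For the rest of this subsection, $B$ is a good box that lies in $V$ together with all adjacent pixels, and $p$ is any improving mapping.

**Lemma 8.** *Let $i\in B$ and $p_i(\beta)=\lambda\ne\beta$. Suppose no neighbor $j$ of $i$ has $R_j=\{\lambda\}$. Then $\theta_i(\beta)\ge\theta_i(\lambda)$, and no neighbor of $i$ lies in $K_\beta$.*

*Proof.* Let $y_i=\beta$, and give every other variable a surviving label. At a neighbor of $i$, choose β if possible and otherwise a label other than λ. Then $p$ changes only $y_i$, and $E(p(y))\le E(y)$ reads

$$\theta_i(\beta)-\theta_i(\lambda)\ge|\{j\sim i:\ j\in K_\beta\}|.$$

By (G1) the left side is at most $1/2$. □

**Lemma 9.** *For every label β:*

(a) *If $Q\subseteq B$, at most $2|\partial Q|$ edges inside $Q$ join $K_\beta$ to its complement.*

(b) *If $i\notin K_\beta$ and the ball of integer radius $t$ about $i$ lies in $B$, then this ball has at least $t^2/4$ pixels outside $K_\beta$.*

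*Proof.* Let $A=Q\setminus K_\beta$ and $e_0=e(A,V\setminus(Q\cup K_\beta))$. Put $x_i=p_i(\beta)$ for all $i$. Let $y$ equal β on $A$ and $x$ elsewhere, so that $p(y)=x$.

Of the edges with an end in $A$, the labeling $y$ cuts exactly $e_0$. Let $e_1$ be the number cut by $x$. The sets $A_\lambda=\{i\in A:x_i=\lambda\}$ satisfy $\sum_\lambda|\partial A_\lambda|\le2e_1+e_0$. By (G1),

$$0\le E(y)-E(x)=e_0-e_1+\sum_\lambda(\theta^\beta-\theta^\lambda)(A_\lambda)\le e_0-e_1+\frac{2e_1+e_0}8.$$

So $e_1\le2e_0\le2|\partial Q|$. Every edge from $A$ to $K_\beta$ is cut by $x$. This proves (a), and also gives $|\partial A|\le3e_0$.

For (b), let $Q$ be the ball of radius $j<t$ and write $v_j=|A|$. Then $e_0\le v_{j+1}-v_j$, while $|\partial A|\ge4\sqrt{v_j}$ by isoperimetry. Hence

$$v_{j+1}\ge v_j+\tfrac43\sqrt{v_j}\ge\big(\sqrt{v_j}+\tfrac12\big)^2,$$

starting from $v_0=1$. □

Call $B$ *blank* if at most $\delta\ell^2$ of its variables are touched. Call it *solved* if at most $2\delta\ell^2$ of its variables are not fixed.

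**Lemma 10.** *$B$ is blank or solved.*

*Proof.* Suppose it is neither.

*Step 1: finding a window.* By Lemma 9(a), at most $8q\ell$ edges of $B$ have $R_i\ne R_j$. Tile $B$ with $w\times w$ blocks, leaving at most $2w\ell$ pixels over.

No block has a constant value $R_i=R$ with $1<|R|<q$. Indeed, a label outside $R$ would be strictly cheapest at an interior pixel of the block by (G3), contrary to Lemma 8. So the number of mixed variables is at most $(8qw^2+2w)\ell\le\min(\kappa,\delta)\ell^2$.

The untouched fraction therefore lies in $[\delta,1-\delta]$. By Lemma 4, the map $i\mapsto R_i$ fits a window in $\mathcal W$, with some label α.

Call a pixel of the window a *misfit* if it has height at most 0 and $R_i\ne\mathcal L$, or positive height and $R_i\ne\{\alpha\}$. The number of misfits is at most $\rho^2s^2/125+O(\ell)\le a^2/100$. Lemma 9(b) with radius $\lfloor a/2\rfloor$ now gives two facts, since a failure of either would produce too many misfits:

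- α survives at every pixel in or adjacent to $D_{3a}$;
- every pixel of $D_{-a}$ is untouched.

Since $q\ge3$, we can choose distinct labels $\beta,\gamma\ne\alpha$. By averaging, there is $t\in\{1,\dots,a\}$ such that at most $a/100$ pixels of $(K_\beta\cup K_\gamma)\cap D_a$ have height $t$. Put

$$Y_\beta=K_\beta\cap D_t,\qquad Y_\gamma=K_\gamma\cap D_t,\qquad h^\lambda=\theta^\lambda-\theta^\alpha .$$

Both sets are feasible for $M^-$.

*Step 2: each boundary is nearly optimal.* Let $Q$ attain $M^+(h^\beta)$. Let $y$ be β on $Q$, α on the pixels adjacent to $Q$, and any surviving label elsewhere. Measure energies relative to the labeling obtained from $y$ by putting α on $Q$. Then $y$ has energy $\Psi_{h^\beta}(Q)$.

The labeling $p(y)$ agrees with $y$ outside $Q$. It equals λ on $X_\lambda=\{i\in Q:p_i(\beta)=\lambda\}$, and $X_\beta=K_\beta\cap Q$. Since α survives in and next to $Q$, Lemma 8 shows that no $X_\lambda$ with $\lambda\ne\alpha,\beta$ is adjacent to $X_\beta$. So the energy of $p(y)$ is at least

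$$\Psi_{h^\beta}(X_\beta)+\sum_{\lambda\ne\alpha,\beta}\big(\tfrac12|\partial X_\lambda|+h^\lambda(X_\lambda)\big)\ge\Psi_{h^\beta}(X_\beta),$$

by (G1). Thus $\Psi_{h^\beta}(X_\beta)\le M^+(h^\beta)$.

Write $X'=X_\beta\setminus Y_\beta$. Then

$$\Psi_{h^\beta}(X_\beta)=\Psi_{h^\beta}(Y_\beta)+\Psi_{h^\beta}(X')-2e(Y_\beta,X').$$

The middle term is nonnegative by (G1), and $2e(Y_\beta,X')\le a$ by the choice of $t$. The same argument applies to γ, so

$$\Psi_{h^\beta}(Y_\beta)+\Psi_{h^\gamma}(Y_\gamma)\le M^+(h^\beta)+M^+(h^\gamma)+2a.\tag{5}$$

*Step 3: little noise lies between the two boundaries.* Let $A=Y_\gamma\setminus Y_\beta$ and $\zeta=(\theta^\beta-\theta^\gamma)/2$. No variable of $A$ is fixed, because α and γ both survive there. By Lemma 8, $A$ cannot contain a pixel where β is strictly cheapest together with its four neighbors.

Tile the plane with $w\times w$ blocks. A block $P$ that meets $A$ lies in $B$. Let $k_P$ count the edges of $\partial A$ inside $P$. We claim that $|\partial(A\cap P)|\le17k_P$.

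If $A$ contains no full row or column of $P$, then every row or column meeting $A$ contains one of these $k_P$ edges. In this case $|\partial(A\cap P)|\le3k_P$.

Otherwise, say $A$ contains a full row. By (G3) and the observation above, each interior column of $P$ has a pixel of $P\setminus A$ in it or in an adjacent column. At least $(w-2)/3\ge w/4$ columns then meet both $A$ and its complement. So $k_P\ge w/4$, and $|\partial(A\cap P)|\le k_P+4w\le17k_P$.

Summing (G2) over the blocks gives $|\zeta(A)|\le17\eta|\partial A|$. By Lemma 9(a), both $|\partial Y_\beta|$ and $|\partial Y_\gamma|$ are at most $3|\partial D_t|\le15s$, so $|\partial A|\le30s$. The same holds with β and γ exchanged. Hence

$$|\zeta(Y_\beta)-\zeta(Y_\gamma)|\le1020\,\eta s\le a.\tag{6}$$

*Step 4: averaging the two fields.* Let $h^0=(h^\beta+h^\gamma)/2$, so that $h^\beta=h^0+\zeta$ and $h^\gamma=h^0-\zeta$. By (6), the left side of (5) is at least

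$$\Psi_{h^0}(Y_\beta)+\Psi_{h^0}(Y_\gamma)-a\ge2M^-(h^0)-a.$$

This contradicts (G4). □

### 3.3. Persistency on the whole grid

For $z\in\mathbb Z^2$ let $B_z=\frac\ell2z+[1,\ell]^2$, and call the index $z$ good if $B_z$ is good. The central $\frac\ell2\times\frac\ell2$ squares of these boxes, which we call *cores*, tile the plane.

Paths of good indices use 4-adjacency, and $*$-connectivity refers to 8-adjacency. Call $z$ *exposed* if, for some $k\ge1$, it is within distance $k$ of a $*$-connected set of $k$ bad indices. An unexposed index is good. The next lemma is a standard Peierls argument.

**Lemma 11.** *An index is exposed with probability at most $C\pi_0^{1/4}$. Two unexposed indices in a square of indices are joined by a good path inside that square. Almost surely, every infinite connected component of good indices contains an unexposed index.*

*Proof.* Among any $k$ indices, at least $k/4$ have pairwise disjoint boxes. At most $22^k$ $*$-connected sets of size $k$ contain a given index. So the probability of exposure is at most

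$$\sum_{k\ge1}(2k+1)^2\,22^k\,\pi_0^{k/4}\le C\pi_0^{1/4}.$$

The same count shows that all $*$-connected bad sets are almost surely finite.

If two good indices are not joined by a good path, in a square or in $\mathbb Z^2$, then a $*$-connected bad set separates them there [5, 20]. Its bounding rectangle contains no unexposed index. In a square that contains an unexposed index, this rectangle is shorter than the square in both directions, so its complement is connected. This proves the second claim.

In $\mathbb Z^2$, the complement of the rectangle is connected and meets every infinite component. Unexposed indices exist by ergodicity, so the third claim follows. □

**Theorem 12.** *For $q\ge3$ and $0<\delta\le1/100$ there are $c,\varepsilon_0>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$. Almost surely, for all large $N$, every improving mapping of (1) either touches at most $e^{-c/\varepsilon^2}|V|$ variables or fixes at least $(1-9\delta)|V|$ variables.*

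*Proof.* Consider the square of indices whose boxes lie in the interior of $V$. By Lemmas 7 and 11 and the ergodic theorem, for large $N$ the cores of its unexposed indices cover all but $e^{-c/\varepsilon^2}|V|$ pixels.

Fix an improving mapping. Boxes with adjacent indices share $\ell^2/2>3\delta\ell^2$ pixels, so one cannot be blank while the other is solved. By Lemmas 10 and 11, the unexposed boxes are all blank or all solved.

The core of a good blank box is entirely untouched. Otherwise Lemma 9(b) would give $\ell^2/64>\delta\ell^2$ touched variables in the box. In a solved box, at most an $8\delta$ fraction of the core is not fixed. These two cases give the two alternatives. □

The second alternative does occur, for the mapping that sends every labeling to the optimum. It cannot be reached gradually. From now on take $\delta=1/100$.

**Corollary 13.** *In the setting of Theorem 12, apply any sequence of improving mappings, each to the problem left by its predecessors. If each changes the label sets of at most $|V|/2$ variables, then at most $e^{-c/\varepsilon^2}|V|$ variables ever lose a label.*

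*Proof.* The composition of the steps so far is an improving mapping of (1). If it satisfies the first alternative, then after one more step at most $(\frac12+e^{-c/\varepsilon^2})|V|<0.91|V|$ variables are fixed. So the first alternative holds again. □

### 3.4. Mappings verified by a relaxation

Corollary 13 does not cover a test applied to the whole grid at once. For tests based on a relaxation, we show that one rare pattern of unary costs forces a blank box, which then decides the alternative everywhere. The link between verified mappings and relaxed minimizers comes from [16].

**Theorem 14.** *For $q\ge3$ there are $c,\varepsilon_0>0$ such that the following holds for $0<\varepsilon<\varepsilon_0$ and every fixed $k\ge2$. Almost surely, for all large $N$, every mapping verified by a relaxation of range $k$ touches at most $e^{-c/\varepsilon^2}|V|$ variables.*

*Proof.* *The pattern.* Let $H=32\ell$. For $1\le y\le H$, let $\Gamma_y$ be the cycle of border pixels of the rectangle

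$$[1-k-y,\ \ell+k+y]\times[-k-y,\ y].$$

These cycles fill an annulus Ω. Its top side contains the *corridor* $W=[1,\ell]\times[1,H]$, which is the union of the 32 boxes $B_{(0,0)},B_{(0,2)},\dots,B_{(0,62)}$. Call $\Omega\setminus W$ the *cable*.

Choose distinct labels $\alpha,\beta,\gamma$ and assign lists as follows:

- cable pixels in column 1 get $\{\alpha,\beta\}$;
- cable pixels in column 2 get $\{\alpha,\gamma\}$;
- all other cable pixels get $\{\beta,\gamma\}$;
- pixels outside Ω adjacent to the cable get $\{\alpha\}$.

The *target cost* of a label is 0 on the list and 10 off it. There are two exceptions for each $y$: the target for β is $\frac12$ at $(0,-k-y)$ and $-\frac12$ at $(3,-k-y)$.

Let $\mathcal A$ be the event that the unary costs at the listed pixels differ from their targets by at most 1 in total absolute value. It has positive probability.

Let $\mathcal B$ be the event that $(0,0),(0,1),\dots,(0,66)$ are good and that $(0,66)$ lies in an infinite connected set of good indices with $z_2\ge66$. By Lemma 11, an unexposed $(0,66)$ is joined within this half-plane to all its unexposed indices, of which there are infinitely many. So $\Pr[\mathcal B]\ge1-67\pi_0-C\pi_0^{1/4}>0$.

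The two events depend on disjoint sets of pixels. By ergodicity some translate of $\mathcal A\cap\mathcal B$ occurs almost surely, and we use coordinates relative to it. By Lemma 11, for large $N$ the corridor boxes are joined to an unexposed box by a good path whose boxes lie in the interior of $V$. By the proof of Theorem 12, it suffices to show that one corridor box is not solved.

*A relaxed minimizer.* Let $p$ be verified. Applying $p$ to a minimizer of the relaxation gives a minimizer μ whose marginal $\mu_i$ is a point mass at every fixed variable. Also μ respects the lists, since replacing an unlisted label by a listed one saves more than the four incident edges can cost.

Write $\|\cdot\|$ for half the sum of absolute values. An edge $ij$ costs at least $\|\mu_i-\mu_j\|$. Let $T$ be the sum of these distances over the edges inside $W$ and the edges from $W$ to the cable. Let $t_y^-$ and $t_y^+$ be the masses of β at $(0,y)$ and $(\ell+1,y)$.

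In row $-k-y$, let $t_0,t_3$ be the masses of β in columns 0 and 3, and let $t_1,t_2$ be the masses of α in columns 1 and 2. The three edges between these pixels cost at least

$$3-\min(t_0,1-t_1)-\min(t_1,t_2)-\min(1-t_2,1-t_3)\ \ge\ \tfrac32-\tfrac12(t_0-t_3)+\tfrac12|t_0+t_3-1|.$$

Here we used $2\min(u,v)=u+v-|u-v|$ and the triangle inequality. The target costs cancel the middle term. Adding the other edges of $\Gamma_y$ within the cable, this part of $\Gamma_y$ costs at least $\frac32+\frac12|t_y^-+t_y^+-1|$.

So the edges inside Ω and the target costs together contribute at least $\frac32H+X$, where

$$X=T+\tfrac12\sum_y|t_y^-+t_y^+-1|.$$

*A competitor.* Define μ′ on each cluster as a product distribution. Outside Ω it follows μ. On Ω it picks one of two patterns with equal probability.

- For a cluster within the rows $y\le0$, the columns $\le0$, $1$, $2$, $\ge3$ receive either $(\beta,\beta,\gamma,\gamma)$ or $(\gamma,\alpha,\alpha,\beta)$.
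- For any other cluster, the pattern is all β or all γ.

Two clusters of different kinds overlap only in the rows $2-k\le y\le0$. Their overlap meets at most one vertical side of Ω, where the two rules give the same distribution. So μ′ is feasible.

Under μ′, the edges inside Ω and the target costs contribute exactly $\frac32H$. On $W$, its marginals equal the uniform distribution ν on $\{\beta,\gamma\}$.

Among the edges leaving Ω, only the $2\ell$ edges at the corridor and the four at cable pixels in columns 1 and 2 can differ in cost between μ and μ′. The deviations from the targets account for at most 1. Minimality of μ therefore gives

$$X+\sum_{i\in W}\langle\theta_i,\mu_i-\nu\rangle\le2\ell+5.\tag{7}$$

*Counting rows.* Let $F=\sum_y(|t_y^--\frac12|+|t_y^+-\frac12|)$. Each summand is at most $|t_y^-+t_y^+-1|+|t_y^--t_y^+|$, so $T+F\le2X$.

In each corridor box, and for each label λ, integrate (G1) over the level sets of the positive and negative parts of $\mu_i(\lambda)-\nu(\lambda)$. Summing over λ bounds $|\sum_i\langle\theta_i,\mu_i-\nu\rangle|$ on that box by

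$$\frac18\Big(\sum_{ij\text{ inside the box}}\|\mu_i-\mu_j\|+\sum_{ij\text{ leaving the box at }i}\|\mu_i-\nu\|\Big).$$

The top and bottom of a box contribute at most $2\ell$ to the last sum. On its sides, apply the triangle inequality through the adjacent cable pixel. Over all 32 boxes the total is at most $(T+F+64\ell)/8\le X/4+8\ell$.

Now (7) gives $\frac34X\le10\ell+5$, so $T+F\le27\ell$.

A point mass is at distance at least $\frac12$ from ν. A row of $W$ containing a fixed variable thus contributes at least $\frac12$ to $T+F$ on each side of that variable. Hence at most $27\ell$ of the $32\ell$ rows contain a fixed variable. Some corridor box has a fixed fraction of at most $27/32$, and it is not solved. □

## 4. Consequences for Existing Methods

**The hierarchy of Wang and Zabih.** For Potts energies, the candidates in [21] are constant labelings. Their $k$-conditions [21, (7)] and their partition test [21, Lemma 6] imply the condition [21, (6)].

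Absorb the edges to already fixed variables into the unary costs, and let $U$ be the set of remaining variables. Put $g_i=\min_{\lambda\ne\alpha}\theta_i(\lambda)-\theta_i(\alpha)$. For the label α on $S\subseteq U$, that condition implies

$$g(A)+e(A,S\setminus A)-e(A,U\setminus S)>0\qquad\text{for all nonempty }A\subseteq S.\tag{8}$$

Take a feasible point of the LP for the reduced problem, and put $t_i=1-\mu_i(\alpha)$. Fixing $S$ to α lowers its energy by at least

$$\sum_{i\in S}g_it_i+\sum_{ij\text{ inside }S}|t_i-t_j|-\sum_{i\in S}e(\{i\},U\setminus S)\,t_i.$$

This is the integral over $u\in[0,1]$ of the left side of (8) at $A=\{i\in S:t_i>u\}$, so it is nonnegative. Each step is therefore verified by the LP, and so is their composition. Theorem 14 bounds the whole hierarchy, at every level and for any number of rounds.

**Other methods.** By [16, Section 4], Theorem 14 also applies to simple DEE and to the methods of [9, 10, 18]. It applies by definition to the maximum persistency algorithms of [16, 17].

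**The exponent is tight.** DEE fixes every variable with $\theta_i(1)<-4$ and $\theta_i(\lambda)>0$ for all $\lambda\ne1$. For small ε this event has probability greater than $e^{-9/\varepsilon^2}$. So on large grids, DEE and the best mapping verified at any fixed range both touch a fraction $e^{-\Theta(1/\varepsilon^2)}$.

**Three labels are necessary.** Let $q=2$ and fix any $\varepsilon>0$. Minimize the energy on a ball of radius $t$ under each of the two constant boundary conditions. By [1], the probability that the two minimizers disagree at the center tends to zero as $t\to\infty$.

Suppose both give the label α. Let $S$ be the set labeled α under the opposite boundary condition. That minimizer is almost surely unique, so flipping any nonempty $A\subseteq S$ raises its energy. This is exactly (8) with $U=V$, which is the $|S|$-condition of [21]. By the ergodic theorem, such sets of size at most $(2t+1)^2$ cover a limiting fraction of the grid that tends to 1 with $t$.

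**Scope.** The results are asymptotic. Lemma 4 uses compactness, so we obtain no numerical value for $\varepsilon_0$, and the grids needed in the proofs are far larger than images. The unary costs carry no signal, and we make no claim about benchmark instances.

Rules that are not node-wise substitutions, such as conformational splitting [14], are not covered. Neither is preprocessing inside expansion moves. For relaxations with constraints of unbounded diameter, such as all cycle inequalities, Theorem 12 applies, but we do not determine whether they can reach its second alternative.
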